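# Limits of Collaboration for Computing Wasserstein and Weak Transport Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples each of $m\ge3$ agents must be allowed to draw to compute an $\varepsilon$-optimal semi-discrete barycenter on $n$ fixed points, for small $\varepsilon$. Stochastic dual methods use about $n/\varepsilon^2$ samples per agent, however large $m$ is. For bounded, Lipschitz, convex (weak) transport costs, we show that the worst-case optimal number is
$$\frac n\varepsilon+\frac{n^2}{\varepsilon^2\,(n+\log(m/\varepsilon))},$$
up to a factor $O(\log(1/\varepsilon))$. Thus collaboration saves at most a constant factor while $m\le\varepsilon e^n$, and with unlimited agents the answer is $\Theta(n/\varepsilon)$. For ordinary bounded Wasserstein costs the same upper bound holds, and we prove a lower bound of order $\sqrt n/\varepsilon+n/(\varepsilon^2\log(mn/\varepsilon))$. This is sharp for the discrete metric once $m$ exceeds a fixed power of $n/\varepsilon$. For general Wasserstein costs a gap in $n$ remains.

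## 1 Introduction

The Wasserstein barycenter (WB) averages probability distributions while respecting the geometry of the underlying space [1]. Often the distributions belong to different agents in a network, and each agent knows its own only through samples [2, 3].

Krawtschenko, Uribe, Gasnikov and Dvurechensky [4] observed that the dual gradients of this problem are probability vectors, so agents can exchange histograms drawn from them. On an expander, their method takes $\widetilde O(n/\varepsilon^2)$ samples per agent. With a constant batch size, it also takes that many rounds.

These bounds do not improve with the number of agents $m$. In primal stochastic optimization, averaging over $m$ agents divides the gradient variance by $m$. One could hope for a similar gain here, which would matter most when agents are numerous and each has little data.

We ask how large this gain can be. We consider Wasserstein costs, which are linear in the transport plan, and also convex costs. The latter form the natural scope of [4], whose general method and quantizer need a conjugate in the form of an expectation, with gradients in the simplex, but do not need linearity.

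Our **contributions**, for bounded Lipschitz costs and small $\varepsilon$, are the following.

- For convex costs, we prove that $\Omega(n/\varepsilon^2)$ samples per agent are necessary whenever $3\le m\le\varepsilon e^n$. No number of agents brings this below $\Omega(n/\varepsilon)$.
- For $m\ge\varepsilon^{-C_0n}$, where $C_0$ is an absolute constant, we give an algorithm with $O(n/\varepsilon+n^2/(\varepsilon^2\log m))$ samples per agent. Each agent produces one histogram and one sign. The bound is optimal for convex costs.
- For linear costs, we prove the lower bound $\Omega(\sqrt n/\varepsilon+n/(\varepsilon^2\log(mn/\varepsilon)))$. For fixed $n$ it matches the algorithm above. For the discrete metric and $m\ge(n/\varepsilon)^{C_0}$, we match it in all three parameters.
- The lower bounds allow unlimited communication and computation. They hold even under the weak accuracy criterion of [4], which constrains only the mean of the output.

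**Related works:** Stochastic dual methods for the WB problem are developed in [2, 3, 4, 5]. The guarantees for empirical barycenters in [6, 7] likewise ask for a number of samples per measure that does not decrease with $m$.

On the real line, the question has been studied in [8, 9]. The closest work is by Bourarach, Heck and Patilea [10]. With $N$ samples from each of $m$ random distributions on an interval, they obtain the minimax $W_2$ risk $m^{-1/2}+N^{-1/2}+(N\log m)^{-1/4}$. In terms of excess cost, the last two terms correspond to $N\asymp1/\varepsilon+1/(\varepsilon^2\log m)$. Similar rates hold for populations of coins [11, 12]. The estimator in [10] relies on order statistics and quantile averaging, which are unavailable for general costs. Our results cover arbitrary bounded costs on a finite target support. For convex costs they also identify the dependence on $n$, including the threshold at exponentially many agents.

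Several of our tools are classical. Moment matching is a standard way to prove lower bounds for nonsmooth functionals [13, 14]. We combine it with a code in the way dual witnesses are composed in the study of approximate degree, where a $\sqrt n$ threshold for the distance to the uniform law is also known [15]. The algorithm uses mixed Monge–Ampère measures [16], Jackson approximation on a sphere [17], and the Bernstein–Durrmeyer operator [18]. The univariate operator is also inverted in [10].

Section 2 states the problem, and Section 3 describes the quantized messages. Section 4 gives the lower bounds and Section 5 the algorithm. Section 6 discusses what remains open. Proofs are in the appendices.

**Notations:** $S$ is the probability simplex in $\mathbb R^n$, with vertices $e_l$ and uniform probability measure $\sigma$. We put $d=n-1$. The norm $\|v\|=\frac12\|v\|_1$ is total variation. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout, $m\ge3$, $n\ge2$ and $0<\varepsilon\le\varepsilon_0$. Here $\varepsilon_0$ is a small absolute constant and $C_0$ is a large one.

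## 2 Problem Statement and Results

A *convex cost* on a space $\mathcal Y$ is a measurable function $c:\mathcal Y\times S\to[0,1]$ such that each $c(y,\cdot)$ is convex and 1-Lipschitz for $\|\cdot\|$. For a probability measure $\mu$ on $\mathcal Y$ and $p\in S$, set
$$\mathcal W(\mu,p)=\inf\Big\{\int c(y,\pi_y)\,\mu(dy)\ :\ \pi_y\in S,\ \int\pi_y\,\mu(dy)=p\Big\}.$$
This is the weak transport cost of [19]. The cost is *linear* if $c(y,q)=\sum_lc_l(y)q_l$ with $c_l(y)\in[0,1]$. In that case $\mathcal W$ is the usual semi-discrete Wasserstein cost.

The *discrete metric* is the linear cost with $\mathcal Y=\{1,\dots,n\}$ and $c_l(y)=\mathbf 1\{l\ne y\}$. It is the squared Euclidean distance between vertices of a regular simplex, and it gives $\mathcal W(\mu,p)=\|\mu-p\|$.

The cost is known, and agent $i$ samples from an unknown measure $\mu_i$. The agents want to solve
$$F^*=\min_{p\in S}F(p),\qquad F(p)=\frac1m\sum_{i=1}^m\mathcal W(\mu_i,p).$$
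An algorithm with *budget* $N\ge1$ is a randomized map from $N$ independent samples of each $\mu_i$ to a point $\hat p\in S$. The budget is a cap on every agent, not an average. We use two criteria, each required for all $\mu_1,\dots,\mu_m$:
$$\mathbb EF(\hat p)-F^*\le\varepsilon,\tag{1}$$
$$F(\mathbb E\hat p)-F^*\le\varepsilon.\tag{2}$$
By convexity, (1) implies (2). We prove upper bounds for (1) and lower bounds for (2), so every result holds for both.

The baseline is the following standard bound; see [7] for Euclidean costs.

**Proposition 1.** *For every convex cost and every $m$, the empirical barycenter satisfies (1) with $N\lesssim n/\varepsilon^2$.*

**Remark 1.** In [4], agent $i$ outputs its own $\hat p_i\in S$. The means $\bar p_i=\mathbb E\hat p_i$ must be $\varepsilon$-optimal for the problem with entropic regularization $\gamma$. They must also satisfy $\|\sqrt W(\bar p_i)_i\|_2\le\varepsilon/R$, where $W$ is the network Laplacian and $R^2=2n/(m\lambda^+_{\min}(W))$.

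By Cauchy–Schwarz, the $\bar p_i$ are then at average distance at most $\varepsilon$ from their average. Up to a constant depending only on $\mu_i$, the entropy term lies in $[-\gamma\log n,0]$. So for $\gamma\le\varepsilon/\log n$, the Lipschitz bound of Lemma 1 shows that $\frac1m\sum_i\hat p_i$ satisfies (2) with accuracy $3\varepsilon$. Our lower bounds therefore apply to that criterion on every connected network.

**Remark 2.** Our hard measures have finite support. To obtain densities, replace each atom by the uniform law on its own interval, and keep the cost constant on that interval.

Table 1 summarizes the results.

| Costs | Number of agents | Lower bound on $N$ | Upper bound on $N$ |
|---|---|---|---|
| Convex | $m\le\varepsilon e^n$ | $n/\varepsilon^2$ | same |
| Convex | $m<\varepsilon^{-C_0n}$ | $n/(\varepsilon^2\log(1/\varepsilon))$ | $n/\varepsilon^2$ |
| Convex | $m\ge\varepsilon^{-C_0n}$ | $n/\varepsilon+n^2/(\varepsilon^2\log m)$ | same |
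| Linear | $m\le(n/\varepsilon)^{O(1)}$ | $n/(\varepsilon^2\log(n/\varepsilon))$ | $n/\varepsilon^2$ |
| Linear | $m\ge\varepsilon^{-C_0n}$ | $\sqrt n/\varepsilon+n/(\varepsilon^2\log m)$ | $n/\varepsilon+n^2/(\varepsilon^2\log m)$ |
| Discrete metric | $m\ge(n/\varepsilon)^{C_0}$ | $\sqrt n/\varepsilon+n/(\varepsilon^2\log m)$ | same |

*Table 1: Worst-case samples per agent, up to constant factors.*

## 3 Duality and Quantization

### 3.1 Duality of the barycenter problem

We identify a point of $S$ with its first $d$ coordinates. Dual variables $\lambda$ lie in $\mathbb R^d$, with the convention $\lambda_n=0$. Write $c^*(y,\lambda)=\max_{q\in S}\{\langle\lambda,q\rangle-c(y,q)\}$.

**Lemma 1.** *For every convex cost, $f=\mathcal W(\mu,\cdot)$ is convex, takes values in $[0,1]$, and is 1-Lipschitz for $\|\cdot\|$. Its conjugate is $f^*(\lambda)=\mathbb E_{Y\sim\mu}\,c^*(Y,\lambda)$.*

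Fix $\delta\in(0,1]$. Choose convex $C^2$ functions $\psi_y$ on $\mathbb R^d$, measurable in $y$ and with uniformly bounded Hessians, such that
$$0\le\psi_y(\lambda)-c^*(y,\lambda)\le\delta.\tag{3}$$
Convolving $c^*(y,\cdot)$ with a smooth symmetric density supported in $[-\delta,\delta]^d$ always works. For linear costs one can instead take the entropic smoothing of [4], namely $\gamma\log\sum_le^{(\lambda_l-c_l(y))/\gamma}$ with $\gamma=\delta/\log n$.

### 3.2 Quantized gradients at a random dual point

Put $\psi=\mathbb E_{Y\sim\mu}\psi_Y$. A query at $\lambda$ gives information about $f$ at the point $\nabla\psi(\lambda)$. This point is unknown and varies between agents, so their answers cannot simply be averaged. We choose $\lambda$ so that the point has the same law for every agent.

For $d\times d$ matrices, let $\mathcal D(A_1,\dots,A_d)$ be the coefficient of $t_1\cdots t_d$ in $\det(\sum_jt_jA_j)$. Given a batch size $M$, an agent builds a message $(H,\omega)$ from $M+n$ independent samples.

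1. Draw $Y_1,\dots,Y_d$. Draw $\lambda$ with density $\mathcal D(\nabla^2\psi_{Y_1}(\lambda),\dots,\nabla^2\psi_{Y_d}(\lambda))$.
2. For each of $M$ fresh samples $Y$, draw one index from $\nabla\psi_Y(\lambda)\in S$. Let $H$ be the histogram of these indices.
3. With one more sample $Y$, draw $\omega\in\{-1,1\}$ with mean $\langle\lambda,\nabla\psi_Y(\lambda)\rangle-\psi_Y(\lambda)$.

Step 2 applies the quantizer of [4] to each sample. Write $\mathbb E_q$ for expectation when $H$ is multinomial with parameters $M$ and $q$.

**Lemma 2.** *The three steps are well defined. For every $\mu$ there is a function $g$ with $f-\delta\le g\le f$ on $S$ such that, for every function $\beta$ of the histogram,*
$$\mathbb E[\omega\,\beta(H)]=\int_Sg(q)\,\mathbb E_q[\beta(H)]\,\sigma(dq).$$

The message thus gives unbiased estimates of polynomial moments of $g$. These can be averaged across agents with different measures.

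## 4 General Lower Bounds

We construct two populations of agents with different barycenters and almost the same law of samples. Most parameters of an agent take a prescribed small value. Rare larger values cancel the evidence for its sign. Fix $\kappa=10^{-4}$ and $\tau=250\varepsilon$.

**Lemma 3.** *Let $k\ge1$ be odd and $\eta=\kappa/(8k)$. There is a random variable $X\in[-1,1]$ with $\mathbb EX^j=0$ for all odd $j\le k$, and*
$$\mathbb P(X\ne\eta)\le\kappa,\qquad \mathbb E|X-\eta|\le9\eta,\qquad \mathbb EX^2\le k^{-2}.$$

**Lemma 4.** *Suppose there are two priors on $(\mu_1,\dots,\mu_m)$, indexed by $b\in\{0,1\}$, and points $p^0,p^1$ with $\|p^0-p^1\|=\tau$, such that:*

*(a) Under prior $b$, $\|p-p^b\|\le50(F(p)-F^*)+\mathcal E$ for all $p\in S$, where $\mathcal E$ is a random variable of mean at most $\tau/4$.*

*(b) The two laws of the $mN$ samples are within total variation distance $\varepsilon$.*

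*Then no algorithm with budget $N$ satisfies (2).*

**Theorem 1.** *For every $n$ there is a convex cost for which every algorithm satisfying (2) has*
$$N\gtrsim\frac n\varepsilon+\frac{n^2}{\varepsilon^2\,(n+\log(m/\varepsilon))}.$$

In this construction each agent holds its own random word from one of two cosets of a code. The transport problem identifies the coset even after some coordinates are corrupted. A statistic of the samples, by contrast, must involve $\Omega(n)$ coordinates at once to detect it. This is why exponentially many agents are needed.

**Theorem 2.** *For the discrete metric, every algorithm satisfying (2) has*
$$N\gtrsim\frac{\sqrt n}\varepsilon+\frac n{\varepsilon^2\log(mn/\varepsilon)}.$$

A method that draws a constant number of samples per agent per round needs $\Omega(N)$ rounds. Hence, for $m$ polynomial in $n/\varepsilon$, the constant-batch round complexity stated in [4] is optimal on expanders up to logarithms.

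## 5 Proposed Algorithm and Analysis

We recover $F$ from its polynomial moments. The next two lemmas control the approximation error and the noise.

**Lemma 5.** *For every integer $J\ge2$ there is a polynomial $K(p,q)$, of degree at most $nJ$ in each argument, such that for all $p,q\in S$,*
$$0\le K(p,q)\le(3J)^{2n},\qquad\int K(p,\cdot)\,d\sigma=1,\qquad\int\|\sqrt q-\sqrt p\|_2^2\,K(p,q)\,\sigma(dq)\le\frac{200}{J^2}.$$

**Lemma 6.** *Let $r\ge n$ and $M\ge2r$, and let $T=\binom{M+d}d$ be the number of histograms. For every polynomial $P$ of degree at most $r$ there is a function $\beta$, depending linearly on $P$, such that*
$$\mathbb E_q\beta(H)=P(q)\ \text{ for all }q\in S,\qquad\max|\beta|\le T\,e^{4r^2/M}\max_S|P|.$$

**Algorithm 1: Barycenter from one histogram per agent**

1. Set $\delta=\varepsilon/8$, $J=\lceil120/\varepsilon\rceil$, $r=nJ$ and $M=\lceil2r+16r^2/\log m\rceil$.
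2. Each agent $i$ computes $(H_i,\omega_i)$ as in Section 3.2. The messages are collected at one node.
3. Let $\beta_p$ be the function that Lemma 6 assigns to $K(p,\cdot)$. Output a minimizer over $S$ of
$$\hat F(p)=\frac1m\sum_{i=1}^m\omega_i\,\beta_p(H_i).$$

**Theorem 3.** *Let $m\ge\varepsilon^{-C_0n}$. For every convex cost, Algorithm 1 satisfies (1) with*
$$N\lesssim\frac n\varepsilon+\frac{n^2}{\varepsilon^2\log m}.$$
*Each agent's message has $O(n\log(1/\varepsilon))$ bits.*

In this range $n+\log(m/\varepsilon)\asymp\log m$, so Theorems 1 and 3 match. For smaller $m$ we have $n+\log(m/\varepsilon)\lesssim n\log(1/\varepsilon)$, so Proposition 1 matches Theorem 1 up to $O(\log(1/\varepsilon))$. That factor is constant when $m\le\varepsilon e^n$.

For the discrete metric the objective separates over coordinates, and Theorem 2 is attained with far fewer agents.

**Theorem 4.** *For the discrete metric and $m\ge(n/\varepsilon)^{C_0}$, some algorithm satisfies (1) with*
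$$N\lesssim\frac{\sqrt n}\varepsilon+\frac n{\varepsilon^2\log m}.$$

## 6 Discussion and Future Work

For convex costs, the per-agent bound $n/\varepsilon^2$ can be improved by a factor of order $1/\varepsilon$ and no more. Any improvement beyond a constant factor requires $m>\varepsilon e^n$. Algorithm 1 serves to establish this limit, and we make no claim about its running time.

For general linear costs our answer is incomplete. With unlimited agents, the optimal budget lies between $\sqrt n/\varepsilon$ and $n/\varepsilon$. The cost in Theorem 1 is nonlinear at only one point of $\mathcal Y$, and we do not know whether linear costs can reproduce its effect. It is also open whether the factor $\log(1/\varepsilon)$ in the intermediate range of $m$ can be removed.

## A Proofs of Lemma 1 and Proposition 1

*Lemma 1.* Convexity follows by mixing plans. The plan $\pi_y\equiv p$ is feasible, so $0\le f\le1$.

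Given $p,p'\in S$, a maximal coupling yields a stochastic matrix $Q$ with $pQ=p'$ and $\sum_lp_l(1-Q_{ll})=\|p-p'\|$. If $\pi$ is feasible for $p$, then $\pi_yQ$ is feasible for $p'$, and
$$\int\|\pi_y-\pi_yQ\|\,d\mu\le\int\sum_l\pi_{y,l}(1-Q_{ll})\,d\mu=\|p-p'\|.$$
This proves the Lipschitz bound.

Finally, $f^*(\lambda)$ is the supremum of $\int(\langle\lambda,\pi_y\rangle-c(y,\pi_y))\,d\mu$ over all measurable $\pi:\mathcal Y\to S$. A measurable pointwise maximizer gives the stated formula. ∎

*Proposition 1.* By the Lipschitz bound, subgradients of $f$ at interior points lie in $[-1,1]^d$. By continuity, on all of $S$,
$$f(p)=\max_{\lambda\in[-1,1]^d}\{\langle\lambda,p\rangle-f^*(\lambda)\}.$$
The same holds for the empirical measure $\hat\mu$. Hence
$$\sup_p|\mathcal W(\hat\mu,p)-\mathcal W(\mu,p)|\le\sup_{\lambda\in[-1,1]^d}\Big|\int c^*(y,\lambda)\,(\hat\mu-\mu)(dy)\Big|.$$
The integrands are bounded by 2 and are 1-Lipschitz in $\lambda$ for the maximum norm. Their uniform covering number at radius $u\le1$ is therefore at most $(3/u)^d$. Dudley's entropy bound makes the expectation of the right side $O(\sqrt{n/N})$. Averaging over agents proves the claim. ∎

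## B Proof of Lemma 2

Let $g=\psi^*$. By Lemma 1 and (3), $f^*\le\psi\le f^*+\delta$. Thus $f-\delta\le g\le f$ on $S$, and $g=+\infty$ outside $S$. In particular,
$$\nabla\psi(\lambda)\in S,\qquad\langle\lambda,\nabla\psi(\lambda)\rangle-\psi(\lambda)=g(\nabla\psi(\lambda))\in[-1,1].\tag{4}$$
Applying this to point masses shows that steps 2 and 3 are well defined.

The preimage of $q$ under the Lipschitz map $\nabla\psi$ is $\partial g(q)$. This is a single point for almost every $q\in S$. Since $S$ has volume $1/d!$, the area formula gives, for bounded Borel $\phi$,
$$d!\int_{\mathbb R^d}\phi(\nabla\psi(\lambda))\det\nabla^2\psi(\lambda)\,d\lambda=\int_S\phi\,d\sigma.\tag{5}$$

The form $\mathcal D$ is multilinear, and $\mathcal D(A,\dots,A)=d!\det A$. Also $\mathcal D(v_1v_1^T,\dots,v_dv_d^T)=\det(v_1,\dots,v_d)^2$. Hence $\mathcal D$ is nonnegative on positive semidefinite matrices.

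Apply (5) with $\phi=1$ to measures supported on $y_1,\dots,y_d$. By homogeneity, for all $t_j\ge0$,
$$\int\det\Big(\sum_jt_j\nabla^2\psi_{y_j}(\lambda)\Big)d\lambda=\frac{(t_1+\dots+t_d)^d}{d!}.$$
Comparing coefficients of $t_1\cdots t_d$ shows that the density in step 1 has integral one.

By independence and multilinearity, the unconditional density of $\lambda$ is $d!\det\nabla^2\psi$. So $q=\nabla\psi(\lambda)$ has law $\sigma$, by (5). Given $\lambda$, the histogram is multinomial with parameter $q$. The sign is conditionally independent of it and has mean $g(q)$, by (4). ∎

## C Proofs of Lemmas 3 and 4

*Lemma 3.* Let $P$ be an odd polynomial of degree at most $3k$. Bernstein's inequality for the trigonometric polynomial $P(\sin\theta)$ gives
$$|P(\eta)|\le3k\arcsin(\eta)\max_{[-1,1]}|P|\le\tfrac34\kappa\max_{[-1,1]}|P|.$$
By Hahn–Banach, the functional $P\mapsto-P(\eta)$ is represented by a signed measure on $[-1,1]$ of total mass at most $3\kappa/4$ in absolute value. Since $P$ is odd, negative mass at $x$ can be replaced by positive mass at $-x$. This gives a nonnegative measure $\nu$ of mass at most $3\kappa/4$ such that $\delta_\eta+\nu$ annihilates all these polynomials.

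Let $T_k$ be the Chebyshev polynomial and put $G(x)=(T_k(x)/(kx))^2$. This is an even polynomial of degree $2k-2$, with
$$G(\sin\theta)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2.$$
Thus $0\le G(x)\le\min\{1,(kx)^{-2}\}$ on $[-1,1]$, and $G(\eta)\ge3/4$.

Let $X$ have law proportional to $G\cdot(\delta_\eta+\nu)$. Its odd moments up to order $k$ vanish. The normalizing constant is at least $3/4$, so
$$\mathbb P(X\ne\eta)\le\kappa,\qquad\mathbb E[X^2;X\ne\eta]\le\kappa/k^2.$$
It follows that $\mathbb EX^2\le k^{-2}$. By Cauchy–Schwarz, $\mathbb E|X-\eta|\le\kappa/k+\eta=9\eta$. ∎

*Lemma 4.* Suppose (2) holds. Apply (a) to the mean output on each instance, and then average over the prior. This gives $\|\mathbb E_b\hat p-p^b\|\le50\varepsilon+\tau/4$. Since $\hat p\in S$, condition (b) gives $\|\mathbb E_0\hat p-\mathbb E_1\hat p\|\le\varepsilon$. Hence $\tau\le101\varepsilon+\tau/2$, contradicting $\tau=250\varepsilon$. ∎

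## D Proof of Theorem 1

For $n\le3$ the claim follows from Theorem 2, which is proved independently below. Let $n\ge4$ and $s=\lfloor(n-2)/2\rfloor\asymp n$.

Label $2s$ support points by $(j,\pm)$, $j\le s$, and two others by $\mathsf L,\mathsf R$. For $v\in\mathbb R^s$, let $\rho(v)$ have entry $(1\pm v_j)/(2s)$ at $(j,\pm)$ and zero elsewhere. Put $e^t=(1-t)e_{\mathsf L}+te_{\mathsf R}$.

**Step 1: Two cosets.** Let $V$ be the size of a Hamming ball of radius $\lfloor s/10\rfloor$ in $\mathbb F_2^s$. The entropy bound gives $V<2^{s/2}$.

Take a maximal linear code $\mathcal C$ with no nonzero word of weight at most $s/10$. Maximality gives $|\mathcal C|V\ge2^s$, so $|\mathcal C^\perp|\le V$. Since $V^2<2^s$, some coset of $\mathcal C^\perp$ is at distance more than $s/10$ from $\mathcal C^\perp$.

Write these two cosets as $U_0,U_1\subset\{-1,1\}^s$. Every nonempty product of at most $s/10$ distinct coordinates has mean zero on both, because the corresponding word is not in $\mathcal C$.

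Let $\mathcal U$ be the convex hull of the pairs $(u,b)$ with $b\in\{0,1\}$ and $u\in U_b$. For $u\in U_b$ and $(v,\theta)\in\mathcal U$,
$$\frac{\|u-v\|_1}{2s}\ge\frac{|\theta-b|}{10}.\tag{6}$$
Indeed, both sides are affine on $\mathcal U$, and the inequality holds at its vertices.

**Step 2: The cost.** Let $\mathcal Y$ consist of the points $(j,\pm)$ and two symbols $\circ,\star$. Set $c(y,q)=\operatorname{dist}(q,B_y)$ in the norm $\|\cdot\|$, where
$$B_{(j,\pm)}=\{e_{(j,\pm)}\},\qquad B_\circ=\{e^t:0\le t\le1\},\qquad B_\star=\{\tfrac12\rho(-v)+\tfrac12e^\theta:(v,\theta)\in\mathcal U\}.$$
This is a convex cost, and
$$\mathcal W(\mu,p)=\operatorname{dist}\Big(p,\sum_y\mu(y)B_y\Big).\tag{7}$$
The inequality $\ge$ is the triangle inequality. For $\le$, note that $\mathcal W(\mu,\cdot)$ vanishes on this Minkowski sum and is 1-Lipschitz.

**Step 3: The priors.** Put $\Lambda=\log(m/\varepsilon)$. Let $k$ be the least odd integer with $sk/10\ge\min\{N,\Lambda\}$. Take $\eta$ and $X$ from Lemma 3, and set $a=\tau/((1-2\tau)\eta)$. We show that (2) is impossible if
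$$a^2\le\min\Big\{1,\frac{sk}{1000N}\Big\}.\tag{8}$$

Assume (8), and let $m_1=\lfloor m/3\rfloor\ge m/5$. Under prior $b$, each of the first $m_1$ agents independently receives
$$\mu^x=(1-2\tau)\rho(ax)+2\tau\delta_\star,\qquad x_j=u_jX_j.$$
Here $u$ is uniform on $U_b$, and the $X_j$ are independent copies of $X$, independent of $u$.

Every other agent receives $(1-\tau)\rho(0)+\tau\delta_\circ$. By (7), its objective is the distance to the segment of points
$$p^t=(1-\tau)\rho(0)+\tau e^t,\qquad0\le t\le1.$$
Note that $\|p^t-p^b\|=\tau|t-b|$.

**Step 4: Condition (a).** By (7) and the choice of $a$,
$$\mathcal W(\mu^x,p^t)=\tau\min_{(v,\theta)\in\mathcal U}\Big\{\frac{\|x/\eta-v\|_1}{2s}+|t-\theta|\Big\}.$$
Let $o$ be the fraction of indices with $X_j\ne\eta$. At all other indices $x_j/\eta=u_j$. Since $|u_j-v_j|\le2$,
$$\|x/\eta-v\|_1\ge\|x/\eta-u\|_1+\|u-v\|_1-4so.$$
Use this and (6) to bound $\mathcal W(\mu^x,p^t)$ from below. Use $(v,\theta)=(u,b)$ to bound $\mathcal W(\mu^x,p^b)$ from above. The result is
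$$\mathcal W(\mu^x,p^t)-\mathcal W(\mu^x,p^b)\ge\tfrac1{10}\|p^t-p^b\|-2\tau o.$$

Given $p\in S$, let $p^t$ be a nearest point of the segment. At least $2m_1$ agents pay $\|p-p^t\|$ at $p$ and nothing at $p^b$. The first $m_1$ objectives are 1-Lipschitz. Writing $\bar o$ for the average of $o$ over the first $m_1$ agents, we get
$$\frac m{m_1}\big(F(p)-F(p^b)\big)\ge\|p-p^t\|+\tfrac1{10}\|p^t-p^b\|-2\tau\bar o\ge\tfrac1{10}\|p-p^b\|-2\tau\bar o.$$
So (a) holds with $\mathcal E=20\tau\bar o$, whose mean is at most $20\kappa\tau\le\tau/4$.

**Step 5: Condition (b).** Let $\Delta$ be the difference of the two laws of $x$. Suppose a monomial has nonzero integral against $\Delta$. By Step 1, more than $s/10$ of its exponents are odd. By Lemma 3, each odd exponent exceeds $k$. Thus $\Delta$ annihilates all polynomials of degree at most $sk/10$.

Let $Q_b$ be the law of the $N$ samples of one of the first $m_1$ agents. Taking $\mu^x$ at $x=0$ as the reference measure $\mu^0$, we have
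$$\int\frac{d\mu^x}{d\mu^0}\frac{d\mu^{x'}}{d\mu^0}\,d\mu^0=1+(1-2\tau)a^2\frac{\langle x,x'\rangle}s.$$
By Cauchy–Schwarz and the binomial theorem,
$$\|Q_0-Q_1\|^2\le\frac14\iint\Big(1+(1-2\tau)a^2\frac{\langle x,x'\rangle}s\Big)^N\Delta(dx)\Delta(dx')\le\sum_{sk/10<\ell\le N}\binom N\ell a^{2\ell}.$$
If $N\le\Lambda$, the sum is empty. Otherwise all its indices exceed $\Lambda$. By (8), each term is at most $(eNa^2/\ell)^\ell\le(e/100)^\ell$, so the sum is at most $e^{-2\Lambda}$.

In both cases $\|Q_0-Q_1\|\le\varepsilon/m$. Summing over the independent agents proves (b).

**Step 6: Conclusion.** By Lemma 4, criterion (2) forces (8) to fail. Put $L=s+\min\{N,\Lambda\}$. Since $a\lesssim\varepsilon k$ and $k\le10L/s$,
$$\varepsilon\gtrsim\min\Big\{\frac1k,\sqrt{\frac s{kN}}\Big\}\gtrsim\frac s{\sqrt{(s+N)L}}.$$
The bound $L\le s+N$ gives $s+N\gtrsim s/\varepsilon$. For small $\varepsilon_0$, this implies $N\ge s$ and $N\gtrsim s/\varepsilon$. The bound $L\le s+\Lambda$ then gives $N\gtrsim s^2/(\varepsilon^2(s+\Lambda))$. ∎

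## E Proof of Theorem 2

Let $s=\lfloor n/2\rfloor$, and define $\rho$ as in Appendix D. Put $\Lambda=\log(mn/\varepsilon)$, and let $k$ be the least odd integer with $k\ge\min\{4N,\Lambda\}$. Then $k\le6N$ and $k\le3\Lambda$.

Take $\eta$ and $X$ from Lemma 3. Set $a=\tau/(2\eta)=4\tau k/\kappa$ and $h=a^2/s$. We show that (2) is impossible if
$$4e^4Nh\le k.\tag{9}$$
Assume (9), which implies $h\le1$.

**Step 1: The priors.** The parameter $a$ may exceed one, so we need a nonlinear family of measures. For $x\in[-1,1]^s$, define
$$w^x_{(j,\pm)}=\frac{(1\pm ax_j)^2}{2s},\qquad Z=1+h\sum_jx_j^2,\qquad\Pi=\prod_j(1-hx_j^2),$$
$$\mu^x=\Pi\,w^x+(1-Z\Pi)\rho(0).$$
The vector $w^x$ has total mass $Z$, and $0\le Z\Pi\le Ze^{1-Z}\le1$. Hence $\mu^x\in S$.

Since $1-Z\Pi\le1-\Pi\le Z-1$, we have $\|\mu^x-w^x\|_1\le3(Z-1)$. Also $\|w^x-\rho(2ax)\|_1=Z-1$. Therefore
$$\|\mu^x-\rho(2ax)\|\le2(Z-1).\tag{10}$$

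Under prior $b$, agent $i$ receives $\mu^{x^i}$, where $x^i_j=(-1)^bX_{ij}$ and the $X_{ij}$ are independent copies of $X$. Let $p^b=\rho((-1)^b\tau\mathbf 1)$, so that $\|p^0-p^1\|=\tau$.

**Step 2: Condition (a).** Call $j$ *bad* if $X_{ij}\ne\eta$ for more than $2m/5$ agents. For $l=(j,\pm)$, write $y_i=\rho(2ax^i)_l$ and consider
$$|y_i-p_l|-|y_i-p^b_l|.$$
This equals $|p_l-p_l^b|$ when $X_{ij}=\eta$, and is always at least $-|p_l-p^b_l|$. If $j$ is not bad, its average over $i$ is therefore at least $|p_l-p^b_l|/5$. That bound also holds at the unused coordinate when $n$ is odd.

For bad $j$, use instead the lower bound $|p_l-p_l^b|-2|y_i-p_l^b|$, where $|y_i-p_l^b|=a|X_{ij}-\eta|/s$. Summing over coordinates and applying (10) gives
$$F(p)-F(p^b)\ge\tfrac15\|p-p^b\|-\Gamma,$$
$$\Gamma=\frac{2a}{ms}\sum_{j\text{ bad}}\sum_i|X_{ij}-\eta|+\frac4m\sum_i\big(Z(x^i)-1\big).$$

Fix $i$. If $j$ is bad, then more than $2m/5-1\ge m/15$ of the other agents have a value different from $\eta$ at $j$. This event is independent of $X_{ij}$, and has probability at most $15\kappa$ by Markov's inequality. By Lemma 3,
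$$\mathbb E\Gamma\le2a\cdot9\eta\cdot15\kappa+\frac{4a^2}{k^2}=135\kappa\tau+\frac{64\tau^2}{\kappa^2}\le\frac\tau{20},$$
provided $\varepsilon_0$ is small. So (a) holds with $\mathcal E=5\Gamma$.

**Step 3: Condition (b).** Fix all coordinates of $x$ except $x_j$, and replace $x_j$ by a complex variable $z$. Then $(\mu^x)^{\otimes N}$ is a vector-valued polynomial in $z$ of degree at most $4N$.

Let $\zeta=h|z|^2$, and let $A\in[0,1]$ be the value of $Z\Pi$ at $z=0$. Using $|1+az|^2+|1-az|^2=2+2a^2|z|^2$, we obtain
$$\|\Pi w^x\|_1\le A(1+\zeta)^2,\qquad|Z\Pi-A|\le A\big((1+\zeta)^2-1\big).$$
Hence
$$\|\mu^x\|_1\le1+2A\big((1+\zeta)^2-1\big)\le(1+\zeta)^4\le e^{4\zeta}.$$
On the circle $|z|=e^2$, (9) now gives $\|(\mu^x)^{\otimes N}\|_1\le e^k$. By Cauchy's estimate, the coefficient of $z^\ell$ has $\ell_1$ norm at most $e^{k-2\ell}$.

The variables $X$ and $-X$ have the same moments up to order $k$. Replacing one by the other in coordinate $j$ therefore changes the sample law, in $\ell_1$ norm, by at most
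$$2\sum_{k<\ell\le4N}e^{k-2\ell}.$$
This is zero if $k\ge4N$, and at most $e^{-\Lambda}$ otherwise. Making all $ms$ replacements in turn proves (b).

**Step 4: Conclusion.** By Lemma 4, criterion (2) forces (9) to fail, which means $Nk\gtrsim n/\varepsilon^2$. The bounds $k\le6N$ and $k\le3\Lambda$ give the two terms of the theorem. ∎

## F Proofs of Lemmas 5 and 6

*Lemma 5.* Put $D=2n$. If $z$ is uniform on the unit sphere of $\mathbb C^n$, then $q=(|z_l|^2)_l$ has law $\sigma$. The phases $\phi_l$ of its coordinates are uniform, and independent of each other and of $q$. Let $\theta$ be the angle between $z$ and $\sqrt p$, so that
$$\cos\theta=\sum_l\sqrt{p_lq_l}\cos\phi_l.$$

Reweight the sphere by a probability density proportional to $\Psi(\theta)^{2D}$, where $\Psi(\theta)=\sin(J\theta/2)/\sin(\theta/2)$. This density is a polynomial in $\cos\theta$ of degree $D(J-1)$.

Let $K(p,q)$ be its average over the phases. Terms with an odd power of some $\cos\phi_l$ vanish. So $K$ is a polynomial of degree at most $nJ$ in each argument, and it is the density of $q$ after reweighting.

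The reweighted law of $\theta$ has density proportional to $\Psi^{2D}\sin^{D-2}\theta$. On $[0,\pi/J]$ we have $\Psi\ge2J/\pi$ and $\sin\theta\ge2\theta/\pi$. Thus
$$I:=\int_0^\pi\Psi^{2D}\sin^{D-2}\theta\,d\theta\ge\frac{2^{3D-2}\pi^{1-2D}J^{D+1}}{D-1}.$$
Since $|\Psi|\le J$, it follows that $K\le\pi J^{2D}/I\le(3J)^D$. Since $|\Psi|\le\pi/\theta$,
$$\mathbb E\theta^2\le\frac{169}{J^2}+\frac{\pi^{2D}}I\int_{13/J}^\infty\theta^{-D}d\theta\le\frac{169}{J^2}+\frac{52}{\pi J^2}\Big(\frac{\pi^4}{104}\Big)^D\le\frac{200}{J^2}.$$
Finally, $\|\sqrt q-\sqrt p\|_2\le\|z-\sqrt p\|_2\le\theta$. ∎

*Lemma 6.* For a histogram $\alpha$, let $Q_\alpha$ have the Dirichlet law with parameters $\alpha_l+1$. Its density with respect to $\sigma$ is $T\,\mathbb P_q(H=\alpha)$, which is at most $T$. The Bernstein–Durrmeyer operator
$$(\mathcal AP)(q)=\sum_\alpha\mathbb P_q(H=\alpha)\,\mathbb EP(Q_\alpha)$$
has a symmetric kernel, so it is self-adjoint on $L^2(\sigma)$.

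By the moment formulas for the Dirichlet and multinomial laws, $\mathcal A$ maps a monomial of degree $j\le M$ to $\vartheta_j$ times itself plus terms of lower degree, where
$$\vartheta_j=\prod_{i=0}^{j-1}\frac{M-i}{M+n+i}.$$
Its eigenvalues on polynomials of degree at most $r$ are therefore $\vartheta_0,\dots,\vartheta_r$, as in [18]. On this space its inverse has $L^2$ norm
$$\frac1{\vartheta_r}\le\exp\Big(\sum_{i<r}\frac{n+2i}{M/2}\Big)\le e^{4r^2/M}.$$
Set $\beta(\alpha)=\mathbb E(\mathcal A^{-1}P)(Q_\alpha)$. Then $\mathbb E_q\beta(H)=P(q)$ and $|\beta|\le T\|\mathcal A^{-1}P\|_{L^2(\sigma)}$, which proves the claim. ∎

## G Proofs of Theorems 3 and 4

*Theorem 3.* Let $g_i$ be the function that Lemma 2 gives for $\mu_i$. Then
$$\mathbb E\hat F(p)=\frac1m\sum_i\int g_i(q)K(p,q)\,\sigma(dq).$$
Since $\|p-q\|\le\|\sqrt p-\sqrt q\|_2$, Lemmas 1 and 5 give
$$\sup_p|\mathbb E\hat F(p)-F(p)|\le\delta+15/J\le\varepsilon/4.$$

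The choice of $M$ ensures $e^{4r^2/M}\le m^{1/4}$. By Lemma 6, $|\beta_p|\le T(3J)^{2n}m^{1/4}$ for all $p$. Write
$$\hat F(p)=\sum_\alpha\beta_p(\alpha)\cdot\frac1m\sum_i\omega_i\mathbf 1\{H_i=\alpha\}.$$
Each of the $T$ inner averages has standard deviation at most $m^{-1/2}$. Therefore
$$\mathbb E\sup_p|\hat F(p)-\mathbb E\hat F(p)|\le T^2(3J)^{2n}m^{-1/4}.$$

As $\log m\ge n$, we have $M\lesssim n/\varepsilon^2$. Hence $T\le(e(M+d)/d)^d\le\varepsilon^{-O(n)}$, with an implied constant that does not depend on $C_0$. For large $C_0$, the last expectation is at most $\varepsilon/4$. It follows that
$$\mathbb EF(\hat p)-F^*\le2\,\mathbb E\sup_p|\hat F(p)-F(p)|\le\varepsilon.$$
Each agent draws $M+n$ samples, and its message has $\lceil\log_2T\rceil+1$ bits. ∎

*Theorem 4.* Set $J=\lceil100\sqrt n/\varepsilon\rceil$, $r=2J$ and $N=\lceil2r+16r^2/\log m\rceil$. We apply Lemmas 5 and 6 on the simplex with two vertices, with $M=N$. For $t,x\in[0,1]$, define
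$$P_t(x)=\int|q_1-t|\,K((x,1-x),q)\,\sigma(dq).$$
This is a polynomial in $x$ of degree at most $r$, with values in $[0,1]$. From $|q_1-x|\le2\sqrt x\,|\sqrt{q_1}-\sqrt x|+|\sqrt{q_1}-\sqrt x|^2$, we get
$$\big|P_t(x)-|x-t|\big|\le\frac{30\sqrt x}J+\frac{200}{J^2}.$$

Lemma 6 gives an unbiased estimator $\beta_t$ of $P_t(x)$ from a binomial count with parameters $N$ and $x$. It satisfies $|\beta_t|\le(N+1)m^{1/4}$. Let $H_{il}$ count the samples of agent $i$ equal to $l$, and output a minimizer over $S$ of
$$\hat F(p)=\frac1{2m}\sum_{i,l}\beta_{p_l}(H_{il}).$$

Since $\sum_l\sqrt{\mu_i(l)}\le\sqrt n$, the bias is at most $15\sqrt n/J+100n/J^2\le\varepsilon/4$, uniformly in $p$. Grouping terms by $l$ and by the value of the count, as above, gives
$$\mathbb E\sup_p|\hat F(p)-\mathbb E\hat F(p)|\le n(N+1)^2m^{-1/4}.$$
This is at most $\varepsilon/4$ when $m\ge(n/\varepsilon)^{C_0}$, and (1) follows as before. ∎
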